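# A One-Threshold Proof of Bayes Optimality for AUC with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker with a reject option may decline to order a pair of instances at a fixed cost. Shen, Yang, and Gao (2020) determined the Bayes optimal score function and reject function for this problem by comparing three actions on each pair. This note gives a proof with a single binary comparison. A ranker is described by the set of ordered pairs that it asserts, and its risk is bounded below by the error of that set as a test between a positive-negative pair and its reversal. The proof uses no earlier theorem, covers every symmetric reject function, and gives the exact excess risk. We also prove the accompanying regret bound directly, with its additive term halved.

## Introduction

AUC measures how often a positive instance is ranked above a negative one. When a wrong order is expensive, it may be better to leave an uncertain pair unordered. Shen, Yang, and Gao (2020) formalized this by charging $1$ for a wrong order and $d\le 1/2$ for a rejection.

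Their main theorem (Theorem 1 there), on which their loss and algorithm are built, identifies the Bayes optimal solution. The score is $1-1/\eta(\mathbf x)$, where $\eta$ is the conditional probability of the positive class. A pair is rejected when its ratio of scores lies between $d/(1-d)$ and $(1-d)/d$.

The original proof passes to a symmetrized objective over two labeled examples and computes its conditional risk. It then minimizes over three actions and solves for both ends of the rejection interval. These steps can be avoided, because rejection need not be treated as a separate action: it is what happens when neither order is asserted. This note contributes the following:

- We prove the Bayes optimality theorem from one pointwise inequality and one threshold. The theorem is elementary, and the saving lies in removing the three-way minimization.
- The same two steps give the Bayes risk and the exact excess risk, and they handle the previously excluded values $\eta\in\{0,1\}$.
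- To cover both theorems of that paper, we prove its regret bound (Theorem 3 there) by a classical least-squares computation. With the same stepsize, the term $2\theta D^2$ improves to $\theta D^2$.

## Related Work

Chow (1970) found the optimal classifier with a reject option. Charoenphakdee et al. (2021) deduced from Chow's rule that the binary case amounts to two cost-sensitive classification problems. Their surrogate rests on splitting the rejection loss into two terms with weights $d$ and $1-d$. Shen, Yang, and Gao (2020) also use this split to design a surrogate, though not to prove optimality.

Clémençon, Lugosi, and Vayatis (2008) and Menon and Williamson (2016) studied ranking as classification of pairs. Our proof combines that viewpoint, the split above, and the pointwise comparison of densities of Neyman and Pearson (1933). What it adds is the observation that reversing the pair merges the two cost-sensitive problems into one. Mao, Mohri, and Zhong (2023), Pugnana and Ruggieri (2023), and Ferrara et al. (2026) studied other models of abstention in ranking.

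Small-loss regret bounds usually rely on the self-bounding property of smooth functions (Srebro, Sridharan, and Tewari 2010) or on co-coercivity (Gao, He, and Udell 2026). Square losses need neither lemma. Our regret proof is a vector form of the Widrow–Hoff analysis of Cesa-Bianchi, Long, and Warmuth (1993), and no novelty is claimed for that technique.

The next two sections fix the notation and the model, and the proofs follow them.

## Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$, where $\mathcal X\subset\mathbb R^m$, and let $\mu$ be its marginal on $\mathcal X$. Write $\eta(\mathbf x)=\Pr[y=+1\mid\mathbf x]$ and $p=\Pr[y=+1]\in(0,1)$. Let $\mathbf x^+$ and $\mathbf x^-$ be independent draws from the positive and negative classes.

By Bayes' formula, the pair $(\mathbf x^+,\mathbf x^-)$ and its reversal $(\mathbf x^-,\mathbf x^+)$ have the respective densities

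$$
q(\mathbf x,\mathbf x')=\frac{\eta(\mathbf x)(1-\eta(\mathbf x'))}{p(1-p)}
\qquad\text{and}\qquad
\bar q(\mathbf x,\mathbf x')=q(\mathbf x',\mathbf x)
$$

with respect to $\mu\otimes\mu$. All integrals below are taken against this measure, and all functions are assumed measurable. The ranking loss of a score function $f\colon\mathcal X\to\mathbb R$ is

$$
\ell=\mathbb I[f(\mathbf x^+)<f(\mathbf x^-)]+\tfrac12\,\mathbb I[f(\mathbf x^+)=f(\mathbf x^-)].
$$

## AUC Optimization with a Reject Option

Fix $d\in(0,1/2]$ and put $\kappa=d/(1-d)\le1$. A reject function is a symmetric map $r\colon\mathbb R^2\to\{0,1\}$. A pair is accepted when $r$ equals $1$ on its two scores, and rejected otherwise. The loss and the risk are

$$
L=\begin{cases}\ell&\text{if }r(f(\mathbf x^+),f(\mathbf x^-))=1,\\ d&\text{otherwise,}\end{cases}
\qquad R(r,f)=E[L].
$$

Symmetry is also used in the original proof. Without it, $r$ could read the labels from the order of its arguments. The reject function of Shen, Yang, and Gao (2020) is

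$$
r^*(u,v)=\mathbb I[v/u>1/\kappa]+\mathbb I[v/u<\kappa].
$$

It is symmetric, since it rejects exactly when $v/u\in[\kappa,1/\kappa]$, an interval closed under inversion. For zero scores we read $v/0=\pm\infty$ when $v\neq0$, and $r^*(0,0)$ may take either value.

Their online algorithm AUCRO receives examples $(\mathbf x_t,y_t)$ for $t=1,\dots,T$. Let $I_t=\{i<t:y_i\ne y_t\}$, $\mathbf v_{ti}=y_t(\mathbf x_t-\mathbf x_i)$ and $\lambda>0$. Set $\mathcal L_t=0$ if $I_t$ is empty, and otherwise

$$
\mathcal L_t(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\sum_{i\in I_t}\frac{d\,(1-\ln\kappa-\mathbf w^\top\mathbf v_{ti})^2+(1-d)(1+\ln\kappa-\mathbf w^\top\mathbf v_{ti})^2}{2|I_t|}.
\tag{1}
$$

With stepsize $\tau$, the iterates are $\mathbf w_0=\mathbf 0$ and $\mathbf w_t=\mathbf w_{t-1}-\tau\nabla\mathcal L_t(\mathbf w_{t-1})$.

## Main Theoretical Analysis

We begin with Bayes optimality. Taking $r=r^*$ below gives Theorem 1 of Shen, Yang, and Gao (2020).

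**Theorem 1.** *Suppose that $\eta(\mathbf x)\in(0,1)$ for all $\mathbf x$, and let $f^*=1-1/\eta$. For every score function $f$ and every reject function $r$,*

$$
R(r,f)\ \ge\ R(r^*,f^*)=\int\min\{d\cdot q,\ (1-d)\,\bar q\}.
$$

*Proof.* Let $A$ be the set of accepted pairs $(\mathbf x,\mathbf x')$ with $f(\mathbf x)>f(\mathbf x')$. Then

$$
L\ \ge\ d\,\mathbb I[(\mathbf x^+,\mathbf x^-)\notin A]+(1-d)\,\mathbb I[(\mathbf x^-,\mathbf x^+)\in A].
\tag{2}
$$

Indeed, since $r$ is symmetric, both sides equal $d$ on a rejection, $0$ on an accepted correct order, and $1$ on an accepted wrong order. On an accepted tie the inequality reads $1/2\ge d$. Taking expectations gives

$$
R(r,f)\ \ge\ d\int_{A^c}q+(1-d)\int_A\bar q\ \ge\ \int\min\{d\cdot q,\ (1-d)\,\bar q\}.
\tag{3}
$$

Now take $(r,f)=(r^*,f^*)$. Ties are rejected, so the first inequality in Eqn. (3) is an equality. Since $f^*=-(1-\eta)/\eta$ is negative, $f^*(\mathbf x)>f^*(\mathbf x')$ means that the ratio

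$$
f^*(\mathbf x)/f^*(\mathbf x')=\bar q(\mathbf x,\mathbf x')/q(\mathbf x,\mathbf x')
$$

is below $1$. Such a pair is accepted exactly when the ratio is below $\kappa$. Hence $A=\{(1-d)\,\bar q<d\cdot q\}$, and the second inequality is an equality too. □

**Remark:** Put $A^*=\{\bar q<\kappa q\}$. Keeping the slack in the two inequalities of Eqn. (3) gives the exact excess risk:

$$
R(r,f)-R(r^*,f^*)=\Big(\frac12-d\Big)\Pr[\text{accepted tie}]+\int_{A\triangle A^*}\big|d\cdot q-(1-d)\,\bar q\big|.
$$

The Bayes optimal solutions are therefore those for which both terms vanish.

**Remark:** The assumption $\eta\in(0,1)$ serves only to make $f^*$ and its ratios well defined. Eqn. (3) holds for arbitrary $\eta$, and its lower bound is attained by $f=\eta$ with

$$
r(a,b)=\mathbb I\big[\,b(1-a)<\kappa a(1-b)\ \text{ or }\ a(1-b)<\kappa b(1-a)\,\big].
$$

For $a,b\in[0,1]$, the first condition forces $a>b$ and the second forces $a<b$. Thus ties are again rejected and $A=A^*$.

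We turn to the regret of AUCRO. The next result is independent of Theorem 1. It implies Theorem 3 of Shen, Yang, and Gao (2020), which has $2\theta D^2$ in place of $\theta D^2$ and takes $\mathbf w_*$ to minimize $\sum_t\mathcal L_t$.

**Theorem 2.** *Suppose that $\|\mathbf x_t\|\le1$ for all $t$. Let $D>0$, let $\mathbf w_*$ be any vector with $\|\mathbf w_*\|\le D$, and write $TL^*=\sum_t\mathcal L_t(\mathbf w_*)$. For $\theta=4+\lambda$ and $\tau=1/\big(\theta+\sqrt{\theta^2+2\theta TL^*/D^2}\big)$,*

$$
\sum_{t=1}^T\mathcal L_t(\mathbf w_{t-1})-TL^*\le\theta D^2+D\sqrt{2\theta TL^*}.
$$

*Proof.* Fix $t$. Eqn. (1) is a sum of squares of affine functions, so $\mathcal L_t(\mathbf w)=\frac12\|M\mathbf w-\mathbf b\|^2$ for some matrix $M$ and vector $\mathbf b$. Comparing quadratic terms and using $\|\mathbf v_{ti}\|\le2$, we get

$$
\|M\mathbf w\|^2=\lambda\|\mathbf w\|^2+\frac1{|I_t|}\sum_{i\in I_t}(\mathbf w^\top\mathbf v_{ti})^2\le\theta\|\mathbf w\|^2.
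$$

If $I_t$ is empty, take $M=0$ and $\mathbf b=\mathbf 0$. In both cases $\|M^\top\|^2=\|M\|^2\le\theta$.

Put $\mathbf e=M\mathbf w_{t-1}-\mathbf b$, $\mathbf z=M\mathbf w_*-\mathbf b$ and $c=1-\tau\theta>0$. Expanding the update $\mathbf w_t=\mathbf w_{t-1}-\tau M^\top\mathbf e$ and completing a square gives

$$
\begin{aligned}
\frac{\|\mathbf w_{t-1}-\mathbf w_*\|^2-\|\mathbf w_t-\mathbf w_*\|^2}{\tau}
&=2\langle\mathbf e,\mathbf e-\mathbf z\rangle-\tau\|M^\top\mathbf e\|^2\\
&\ge\|\mathbf e\|^2+c\|\mathbf e\|^2-2\langle\mathbf e,\mathbf z\rangle\\
&\ge\|\mathbf e\|^2-\|\mathbf z\|^2/c\\
&=2\mathcal L_t(\mathbf w_{t-1})-2\mathcal L_t(\mathbf w_*)/c.
\end{aligned}
$$

Let $\sigma=\sqrt{2\theta TL^*}/D$ and $s=\sqrt{\theta^2+\sigma^2}$, so that $1/\tau=\theta+s$ and $1/c=1+\theta/s$. Summing over $t$ and using $\sigma\le s\le\theta+\sigma$ yields

$$
\sum_{t=1}^T\mathcal L_t(\mathbf w_{t-1})-TL^*
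\le\frac{D^2}{2\tau}+\frac{\theta TL^*}{s}
=\frac{D^2}2\Big(\theta+s+\frac{\sigma^2}s\Big)
\le(\theta+\sigma)D^2.\qquad\square
$$

## Conclusion

Bayes optimality for AUC with a reject option comes down to one choice for each ordered pair: assert it at cost $(1-d)\,\bar q$, or leave it out at cost $d\cdot q$. The score $f^*$ is optimal because its ratios equal the likelihood ratio $\bar q/q$, and the two ends of the rejection interval are one threshold applied to the two orders. A natural next question is whether the excess risk identity can turn guarantees for the square surrogate into guarantees for the rejection risk.
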